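# Explosion or Linear Cascade: The Limit of Stability Guarantees for Quadratic Convolutional Neural Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the polynomial network models of a dynamical system that can avoid explosion under Gaussian disturbances. The result covers least squares quadratic convolutional networks and their deeper versions, with any number $p$ of outputs and any delay $d$. Exactly one of two cases occurs. In the first, the model lifts to a cascade of at most $pd$ linear systems, and its trajectories grow at most like $\exp(O(t^{pd}))$. In the second, it diverges doubly exponentially with probability one, from every initial state and at every noise level. Which case holds is decidable from algebraic weights. Examples with 2-layer networks show that the growth bound is attained, that a stable model need not be triangular, and that a model can explode even though its noise-free version settles in four steps.

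## I. INTRODUCTION

A neural network identified from input-output data is trained to predict one step ahead. In simulation and control, however, it is fed its own predictions, and each prediction is subject to a disturbance. A guarantee for a safety-critical application must therefore address the iterated, disturbed model.

Quadratic networks are promising for this purpose because their input-output equation is a polynomial. Their training was made convex in [1], and they were applied to the identification and control of multi-output systems in [2]. The authors of [3] showed that a 2-layer quadratic convolutional neural network (CQNN) is a banded quadratic function that can be trained by least squares. They computed the one-step sensitivity of an identified model and proposed the study of deeper networks.

This paper determines how far that analysis can be extended to long horizons. It proves that a polynomial model with Gaussian disturbances explodes almost surely unless it is, in suitable lifted variables, a cascade of linear systems. No choice of training method, filter size or depth avoids this alternative.

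Polynomial autoregressions have long been regarded as prone to explosion. It was shown in [4] that they can be ergodic when the noise is small and bounded. Sufficient conditions for explosion with positive probability, and results on the transience of polynomial autoregressions, were given in [5]. A common remedy, called pruning [6], replaces the model by a triangular cascade. The present result shows that a cascade is necessary, although it may be visible only after a nonlinear lifting. The connection between finite-dimensional spaces of observables and state-affine realizations is due to [7]. Degree functions were used to study noise-free polynomial maps of the plane in [8] and special families in higher dimension in [9]. To the author's knowledge, no necessary and sufficient condition for explosion was available for multi-output models.

Section II defines the models and collects polynomial inequalities. Section III proves the finiteness result on which the paper rests. Section IV proves the main theorem, and Section V applies it to three CQNNs.

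## II. PRELIMINARIES

### A. CQNN Models of Dynamical Systems

For the activation $az^2+bz+c$ with $a,b\neq0$ and filter size $f$, the method of [3] fits each output by a function

$$x^TQx+\ell^Tx+\kappa\,\mathbf{Trace}(Q),\qquad Q_{ij}=0\ \text{ if }\ |i-j|\ge f, \tag{1}$$

where $\kappa=c/a$. Deeper networks give polynomials of higher degree. Consider therefore any real polynomial map $P$ and the model

$$y_t=P(y_{t-d},\dots,y_{t-1})+e_t,\qquad y_t,e_t\in\mathbb R^p. \tag{2}$$

A constant control input is absorbed into $P$. An input modeled as white or autoregressive noise is appended to $y_t$. With such an input, the robot arm model of [3] has $p=2$ and $d=5$.

The disturbance is called *regular* if the $e_t$ are independent and identically distributed, have a bounded density that is positive almost everywhere, and satisfy $\mathbb E\log(2+|e_t|)<\infty$. Every nondegenerate Gaussian disturbance is regular.

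Let $n=pd$ and $x_t=(y_{t-d+1},\dots,y_t)\in\mathbb R^n$, and write (2) as $x_t=F(x_{t-1},e_t)$. The model is a *linear cascade with $m$ stages* if there are finite vectors of polynomials $\psi_0=1,\psi_1,\dots,\psi_m$, with the entries of $x$ among those of $\psi_m(x)$, such that

$$q_j(\psi_{j-1}(x))\,\psi_j(F(x,e))=M_j(\psi_{j-1}(x),e)\,\psi_j(x),\qquad j=1,\dots,m. \tag{3}$$

Here $M_j$ is a polynomial matrix and $q_j$ is a scalar polynomial with $q_j(\psi_{j-1}(x))\not\equiv0$. Thus each stage is a linear system whose coefficients depend only on the disturbance and, rationally, on the preceding stage.

### B. Polynomial Inequalities

**Lemma 1** [10]. *Let $g\ne0$ be a real polynomial of degree at most $D\geq1$, and let $I\subset\mathbb R^r$ be a cube. The set where $|g|\le\epsilon\max_I|g|$ occupies a fraction at most $4r\epsilon^{1/D}$ of $I$.*

Let $S_i=\mathbb R[X_1,\dots,X_i]$, $S=S_n$ and $\partial_i=\partial/\partial X_i$. Starting from $x_0=\xi$, the state after $d$ steps is a polynomial $\Phi(\xi,\eta)$, where $\eta=(e_1,\dots,e_d)\in\mathbb R^n$. By (2), it has the triangular form

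$$\Phi_i(\xi,\eta)=\eta_i+\phi_i(\xi,\eta_1,\dots,\eta_{i-1}). \tag{4}$$

For $g\in S$ define

$$\|g\|_\xi=\max_{\eta\in[-1,1]^n}|g(\Phi(\xi,\eta))|.$$

For a finite set or vector of polynomials, $\|\cdot\|_\xi$ is the maximum over its members. The *successors* of $g$ are the coefficients $g_\beta$ in the expansion $g(F(x,e))=\sum_\beta g_\beta(x)e^\beta$. Constants denoted by $C$, or implied by $\lesssim$ and $\asymp$, never depend on $\xi$, and the subscript $\xi$ is often dropped.

**Lemma 2.** *For fixed $g,h\in S$:*

1. *$\|gh\|\asymp\|g\|\,\|h\|$.*
2. *If $g\in S_i$, then $\|\partial_ig\|\lesssim\|g\|$.*
3. *If $g\neq0$, then $g$ and $g(\Phi(\xi,\cdot))$ have the same leading term in the lexicographic order that ranks later variables higher. In particular, $\|g\|\gtrsim1$.*
4. *$\max_{e\in[-1,1]^p}\|g\|_{F(\xi,e)}\asymp\max_\beta\|g_\beta\|_\xi$. For every $e$, $\|g\|_{F(\xi,e)}\le(2+|e|)^C\max_\beta\|g_\beta\|_\xi$.*

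*Proof.* All polynomials in the disturbances that occur here have degrees bounded independently of $\xi$. They therefore lie in fixed finite-dimensional spaces, on which all norms are equivalent.

Item 1 follows from compactness of the unit spheres, since a product of nonzero polynomials is nonzero. For item 2, (4) gives $(\partial_ig)\circ\Phi=\partial(g\circ\Phi)/\partial\eta_i$. Item 3 holds because the leading term of $\Phi_i$ is $\eta_i$.

In item 4, both sides of the first relation are comparable to the maximum of $|g(x_{d+1})|$ over $e_1,\dots,e_{d+1}\in[-1,1]^p$. Moving $e_1$ outside the cube increases this bound by at most a polynomial factor. ∎

## III. FINITE-DIMENSIONAL SPACES OF OBSERVABLES

The iterated successors of a polynomial usually span an infinite-dimensional real vector space. This section shows that the dimension becomes finite when polynomials of much smaller size are allowed as scalars. Sizes are compared through rescaled limits of logarithms, a device taken from [11].

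Fix a nonprincipal ultrafilter on $\mathbb N$. Let $\Gamma$ be the group of real sequences modulo those that tend to zero along it. This group is totally ordered and contains $\mathbb R$, and any element lying between two real numbers is real.

A *degree function* is a map $v:S\setminus\{0\}\to\Gamma_{\ge0}$, extended by $v(0)=-\infty$, that vanishes on nonzero constants and satisfies

$$v(gh)=v(g)+v(h),\qquad v(g+h)\le\max\{v(g),v(h)\}. \tag{5}$$

It extends to rational functions by $v(g/h)=v(g)-v(h)$. It is called *triangular* if $v(\partial_ig)\le v(g)$ for all $i$ and all $g\in S_i$.

**Lemma 3.** *Let $\mathcal V$ be a nonempty set of triangular degree functions. For real $\gamma\ge0$, let*
$$L_\gamma=\{g\in S: v(g)\le\gamma\text{ for all }v\in\mathcal V\}.$$
*Then $L_\gamma$ spans a finite-dimensional vector space over the fraction field of the ring $L_0$.*

*Proof.* Let $K_i$ be the fraction field of $L_0\cap S_i$, and let $B_i$ be the ring generated by $K_i$ and $S_i$. The following claims are proved by induction on $i$:

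- (a) $B_i$ is a polynomial ring over $K_i$ in finitely many variables.
- (b) For every $\gamma$, the $K_i$-span of $L_\gamma\cap S_i$ is finite-dimensional.

Both are trivial for $i=0$. For the induction step, write $K=K_{i-1}$, $B=B_{i-1}$, $X=X_i$ and $\partial=\partial_i$. Every $v\in\mathcal V$ vanishes on $K\setminus\{0\}$. The $K$-span of $L_\gamma\cap S_i$ is therefore

$$N_\gamma=\{g\in B[X]:v(g)\le\gamma\text{ for all }v\in\mathcal V\}.$$

This space is closed under $\partial$. The kernel $N_\gamma\cap B$ of $\partial$ is finite-dimensional by induction, and $N_0\cap B=K$.

**Case 1: $N_0\ne K$.** Differentiating an element of $N_0\setminus K$ until it has degree one in $X$, and rescaling, gives $z\in N_0$ with $\partial z=1$. Then $B[X]=B[z]$.

Expand $g\in N_\gamma$ as $\sum_{j\le r}g_jz^j$ with $g_j\in B$. The coefficient $g_r=\partial^rg/r!$ lies in $N_\gamma$, and so does $g-g_rz^r$. Repeating the argument shows that all $g_j$ lie in $N_\gamma\cap B$. For $\gamma=0$ this gives $K_i=K(z)$, and (b) follows. Claim (a) holds with the same variables as for $B$.

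**Case 2: $N_0=K$.** Then $K_i=K$ and $B_i=B[X]$, so (a) holds. Suppose that some $N_\gamma$ is infinite-dimensional. The next three steps construct $z\in N_0$ with $\partial z=1$, which is a contradiction.

*Step 1: an eigenfunction of $\partial$.* Each $\partial^r$ has a finite-dimensional kernel on $N_\gamma$, so $N_\gamma$ contains elements of arbitrarily large degree in $X$. The spaces $B\cap\partial^rN_\gamma$ are thus nonzero, finite-dimensional and decreasing in $r$. Hence $N_\infty=\bigcap_r\partial^rN_\gamma$ contains a nonzero $h_0\in B$.

For $g\in N_\infty$, the sets $\{w\in\partial^rN_\gamma:\partial w=g\}$ are nonempty, decreasing, finite-dimensional affine spaces, so they have a common point. Consequently there are $h_1,h_2,\ldots\in N_\infty$ with $\partial h_{r+1}=h_r$. The formal series $h(s)=\sum_rh_rs^r$ satisfies $\partial h=sh$.

Let $\mathcal H$ be the set of Laurent series $g\in B[X]((s))$ that satisfy $\partial g=sg$ and have all their coefficients in a single $N_{\gamma'}$, with $\gamma'$ depending on $g$. Write a prime on a series for $d/ds$. The operator

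$$\nabla g=h_0g'-h_1g$$

maps $\mathcal H$ into itself, because $\partial\nabla g=h_0(g+sg')-h_0g-sh_1g=s\nabla g$.

*Step 2: removal of common factors.* Let $T\subset B((s))$ be the ring of series whose coefficients span a finite-dimensional $K$-space. By (a), $T$ is a polynomial ring over the field $K((s))$, so it has unique factorization. It is also closed under $d/ds$.

For $g\in\mathcal H$, the product $g(s)h(-s)$ is annihilated by $\partial$. Its coefficients lie in the finite-dimensional space $N_{\gamma+\gamma'}\cap B$, so it belongs to $T$. Let $q\in T$ be a greatest common divisor of all these products, and put $h_*=q/h(-s)$ in the fraction field of $B[X]((s))$. Every $g\in\mathcal H$ can then be written as $g=J_gh_*$, where the elements $J_g\in T$ have no common factor.

Set $\chi=h_0h_*'/h_*-h_1$. Applying $\nabla$ to $g=J_gh_*$ gives

$$J_g\,\chi=J_{\nabla g}-h_0J_g'\in T\qquad\text{for all }g\in\mathcal H. \tag{6}$$

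Thus $\chi$ is a fraction of elements of $T$ whose reduced denominator divides every $J_g$. It follows that $\chi\in T$. With $J=J_h$, the definition of $\chi$ becomes

$$(h_1+\chi)\,J\,h=h_0\,(Jh'-J'h). \tag{7}$$

*Step 3: comparison of degrees.* Let $u$ be a function on $B[X]$ that satisfies (5) and vanishes on nonzero real constants. For a series, define $u$ as the supremum over its coefficients.

The identity $u(g_1g_2)=u(g_1)+u(g_2)$ holds for nonzero series when both suprema are attained. To see this, consider the coefficient of the product that involves the first maximizing coefficient of each factor. The identity also holds when the values on nonzero coefficients are real and bounded above. In that case, subtract $\epsilon r$ from the value of the coefficient of $s^r$, apply the same argument, and let $\epsilon\to0$.

Since $u(g')\le u(g)$, equation (7) gives

$$u(h_1+\chi_0)\le u(h_1+\chi)\le u(h_0) \tag{8}$$

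whenever the values of $u$ on the nonzero coefficients of $h$, $J$ and $\chi$ are real and bounded above. Here $\chi_0\in B$ is the coefficient of $s^0$ in $\chi$.

First take $u$ to be minus the multiplicity of a prime of $B[X]$. Then (8), applied to every prime, shows that

$$z=(h_1+\chi_0)/h_0\in B[X],\qquad\partial z=1.$$

Next take $u=v\in\mathcal V$. Since $v$ takes finitely many values on a finite-dimensional $K$-space, the supremum is attained for every nonzero element of $T$. Since $v\ge0$, a divisor in $T$ of a nonzero element with real degree also has real degree. This applies to each nonzero $J_g$, which divides $g(s)h(-s)$. By (6), it then applies to $\chi$ unless $\chi=0$. Hence (8) holds and gives $v(z)\le0$. Therefore $z\in N_0$, which is the required contradiction. ∎

For a finite set $G\subset S$ containing $1$, let $G^0=G$, and let $G^{k+1}$ consist of $G$ and the successors of the members of $G^k$. Define

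$$A(G)=\{g\in S:\text{ for every }r\geq1\text{ there is }k\text{ with }\|g\|^r\lesssim\|G^k\|\}.$$

**Lemma 4.** *The set $A(G)$ is a real algebra closed under taking successors, and it contains every element of $S$ that is algebraic over it. The set $\bigcup_kG^k$ spans a finite-dimensional space over the fraction field of $A(G)$.*

*Proof.* Closure under sums and products follows from the definition. If $\|g\|^r\lesssim\|G^k\|$, then Lemma 2(4) gives $\|g_\beta\|^r\lesssim\|G^{k+1}\|$.

Suppose that $g\ne0$ satisfies $\sum_{j\le r}w_jg^j=0$ with $w_j\in A(G)$ and $w_r\ne0$. By Lemma 2(1) and 2(3),
$$\|g\|^r\lesssim\|w_rg^r\|\lesssim\|g\|^{r-1}\max_j\|w_j\|.$$
Hence $\|g\|\lesssim\max_j\|w_j\|$, and $g\in A(G)$.

For each sequence of states $\xi_1,\xi_2,\dots$, let $v(g)\in\Gamma$ be the class of the sequence

$$\frac{\log\|g\|_{\xi_j}}{\log\big((j+1)\|G^j\|_{\xi_j}\big)},\qquad j=1,2,\dots$$

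The denominators tend to infinity, so Lemma 2(1)–(3) show that $v$ is a triangular degree function. Let $\mathcal V$ be the set of all such $v$. Then $\bigcup_kG^k\subset L_1$.

If $g\notin A(G)$, there are $r$ and states $\xi_j$ with $\|g\|_{\xi_j}^r\ge(j+1)\|G^j\|_{\xi_j}$ for all $j$. The corresponding $v$ has $v(g)\ge1/r$. Therefore $L_0\subset A(G)$, and Lemma 3 completes the proof. ∎

## IV. NONEXPLOSIVE MODELS FORMULATED AS LINEAR CASCADES

A nonconstant polynomial $V\ge0$ is called a *squaring function* if there are $k\ge1$ and $R>1$ with the following property. From every $x_0$ with $V(x_0)\ge R$, some disturbances in $[-1,1]^p$ give $V(x_t)\ge V(x_0)^2$ at some time $1\le t\le k$. The next lemma shows that random disturbances achieve a similar growth.

**Lemma 5.** *If a squaring function exists, there is $\mu>1$ such that, for every initial state and every regular disturbance, almost surely*

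$$|x_t|\ge\exp(\mu^t)\quad\text{for all large }t. \tag{9}$$

*From every initial state, (9) also holds for some bounded disturbance sequence.*

*Proof.* Let $g\neq0$ be a polynomial of degree at most $D$ in the $r=pk$ entries of $e_1,\dots,e_k$, and let $0<\epsilon<1$. Put $\Lambda=\epsilon^{-1/(2rD)}$. By Markov's inequality, the disturbances leave $[-\Lambda,\Lambda]^r$ with probability at most $C/\log\Lambda$. Lemma 1 on this cube and the bound on the density give

$$\Pr\Big(|g|\le\epsilon\max_{[-1,1]^r}|g|\Big)\le\frac C{\log\Lambda}+C\Lambda^r\epsilon^{1/D}\le\frac{C'}{\log(1/\epsilon)}. \tag{10}$$

Suppose that $V(x_0)\ge R'\ge R$, and let $t_1$ be the smallest time allowed by the definition of $V$. Apply (10) with $g=V(x_{t_1})$ and $\epsilon=V(x_0)^{-1/2}$. It shows that $V(x_{t_1})\ge V(x_0)^{3/2}$, except with probability at most $C/\log V(x_0)$.

Repeat this from $x_{t_1}$, and so on. The probability that some repetition fails is at most $\sum_{i\geq0}C(2/3)^i/\log R'$, which is less than $1/2$ for large $R'$. If none fails, there are times $t_i$ with gaps between $1$ and $k$ such that

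$$\log V(x_{t_i})\ge(3/2)^i\log R'.$$

Since $F$ is polynomial,
$$\log(2+|x_{t+1}|)\le C\log(2+|x_t|)+\log(2+|e_{t+1}|),$$
and the last term is almost surely $o(t)$. Comparing each $t$ with the next $t_i$ shows that the event

$$\mathcal E=\Big\{\liminf_{t\to\infty}\big(\log(2+|x_t|)\big)^{1/t}\ge(3/2)^{1/k}\Big\}$$

has probability at least $1/2$ whenever $V(x_0)\ge R'$.

Now let $x_0=\xi$ be arbitrary. By Lemma 2(3), $V(\Phi(\xi,\cdot))$ has a nonconstant term that does not depend on $\xi$. Its maximum on $[-\Lambda,\Lambda]^n$ is therefore at least $\Lambda/C$ for $\Lambda\ge1$. By Lemma 1, there is a fixed $\Lambda$ such that $V(x_d)\ge R'$ on at least half of this cube, for every $\xi$. Because the density is positive almost everywhere, all such subsets of the cube have probability at least some $\delta>0$.

Thus $\Pr(\mathcal E)\ge\delta/2$ from every state. The event $\mathcal E$ is invariant under time shifts, so $\Pr(\mathcal E\mid e_1,\dots,e_t)\ge\delta/2$ for all $t$. Lévy's zero-one law gives $\Pr(\mathcal E)=1$, which proves (9) for any $1<\mu<(3/2)^{1/k}$.

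For the last claim, use (4) to reach a state with $V\ge R$, and then apply the definition of $V$ repeatedly. ∎

**Theorem 1.** *For every polynomial model (2), exactly one of the following holds.*

1. *The model is a linear cascade with $m\le pd$ stages. From every initial state,*
$$\log(2+|x_t|)=O(t^m) \tag{11}$$
*for every bounded disturbance sequence, and almost surely for every regular disturbance.*
2. *The model has a squaring function. From every initial state, the doubly exponential lower bound (9) holds for some bounded disturbance sequence, and almost surely for every regular disturbance.*

*Proof.* It is first shown that every cascade satisfies (11). Let $g$ be a successor of an entry of $\psi_j$. Comparing coefficients of $e$ in (3) and using Lemma 2(1) and 2(3) gives

$$\|g\|\lesssim\|q_j(\psi_{j-1})\,g\|\lesssim(2+\|\psi_{j-1}\|)^C\,\|\psi_j\|.$$

By Lemma 2(4), the quantities $\lambda_j(t)=\log(2+\|\psi_j\|_{x_t})$ satisfy

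$$\lambda_j(t+1)\le\lambda_j(t)+C\lambda_{j-1}(t)+C\log(2+|e_{t+1}|),$$

and $\lambda_0$ is constant. The sum $\sum_{\tau\le t}\log(2+|e_\tau|)$ is $O(t)$ for bounded disturbances, and almost surely for regular ones. Induction on $j$ gives $\lambda_j(t)=O(t^j)$. Bound (11) follows from
$$|x_{t+d}|\le\|\psi_m\|_{x_t}\prod_{i=1}^d(2+|e_{t+i}|)^C.$$
Together with Lemma 5, this shows that the two cases exclude each other.

It remains to construct a cascade or a squaring function. Let $A_0=S$ and $G_0=\{1,X_1,\dots,X_n\}$. Put $A_{j+1}=A(G_j)$, and choose a finite set $G_{j+1}\subset A_{j+1}$ that contains $1$ and generates its fraction field. This is possible because every field between $\mathbb R$ and $\mathbb R(X_1,\dots,X_n)$ is finitely generated.

By Lemma 4, $G_j^k\subset A_j$ for all $k$. Every $g\in A_{j+1}$ satisfies $\|g\|\lesssim\|G_j^k\|$ for some $k$, and hence $A_{j+1}\subset A_j$. Lemma 4 also shows that a strict inclusion lowers the transcendence degree. There is therefore a first index $l\le n-1$ with $A_{l+1}=\mathbb R$ or $A_{l+1}=A_l$.

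Suppose that $A_{l+1}=A_l$, and write $G=G_l$. Then $G\subset A(G)$, so $\|G\|^3\lesssim\|G^k\|$ for some $k\geq1$. Define the polynomial

$$V(\xi)=\sum_{g\in G}\int_{[-1,1]^n}g(\Phi(\xi,\eta))^2\,d\eta\asymp\|G\|_\xi^2.$$

Applying Lemma 2(4) $k$ times gives

$$V(x_0)^3\lesssim\max_{0\le t\le k}\ \max_{e_1,\dots,e_t\in[-1,1]^p}V(x_t).$$

If $V$ is nonconstant, it is thus a squaring function. If $V$ is constant, the coefficients of $g(\Phi(\xi,\cdot))$ are bounded polynomials in $\xi$, and so they are constants. These coefficients are the $d$-fold successors of $g$. In that case $\bigcup_kG_l^k$ spans a finite-dimensional real space. By Lemma 4, the same is true when $A_{l+1}=\mathbb R$.

Assume therefore that this real span is finite-dimensional. Choose $k$ so large that $G_l^k$ spans it, and that for each $j<l$ the set $G_j^k$ spans $\bigcup_{k'}G_j^{k'}$ over the field generated by $G_{j+1}$. Lemma 4 allows this choice. Let $\psi_1,\dots,\psi_{l+1}$ list the members of $G_l^k,\dots,G_0^k$, in that order.

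Each successor of an entry of $\psi_j$ is a linear combination of the entries of $\psi_j$, with coefficients rational in $\psi_{j-1}$. Clearing denominators gives (3) with $m=l+1\le n$. ∎

**Remark 1 (Stability guarantees).** A model that has a stationary distribution under one regular disturbance must be a linear cascade. The same is true of a model whose response from one initial state is bounded for all bounded disturbances. A cascade may still be unstable, as a linear system may be. The theorem does not exclude local guarantees for small bounded disturbances, such as those in [4].

**Corollary 1.1.** *Suppose that one trajectory of (2) with bounded disturbances violates $\log(2+|x_t|)=O(t^{pd})$. Then (9) holds almost surely, from every initial state and for every regular disturbance.*

*Proof.* The trajectory excludes case 1 of Theorem 1. ∎

**Corollary 1.2.** *There is an algorithm that decides which case of Theorem 1 holds when the coefficients of $P$ are real algebraic numbers.*

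*Proof.* Fix a bound on $k$, on all degrees, and on the lengths of the $\psi_j$. The existence of a cascade within this bound is a first-order statement over the reals, and so is the existence of a squaring function. Both are decidable by Tarski's theorem [12]. Increase the bound until one of them is true. Theorem 1 guarantees termination. ∎

**Corollary 1.3.** *For all $p$, $d$ and $f$, case 2 holds for Lebesgue-almost every CQNN whose $p$ outputs have the form (1).*

*Proof.* Let $P_2(y)$ collect the quadratic terms of $P$ that involve only the newest output vector. The resultant of its $p$ components is a polynomial in the weights. It is not identically zero, since every band allows $P_2$ to be the entrywise square.

When the resultant is nonzero, $|P_2(y)|\ge2\delta|y|^2$ for some $\delta>0$. Take zero disturbances, a large $y_0$, and older outputs equal to zero. By induction, the older outputs remain a small fraction of the newest one, and $|y_{t+1}|\ge\delta|y_t|^2$. Corollary 1.1 applies. ∎

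## V. RESULTS

All three examples are 2-layer CQNNs with $d=1$ and satisfy the trace condition in (1). In this section, subscripts on $y$ and $e$ denote components, and $y^+$ denotes the next sample.

### A. Sharpness of the Growth Bound

The model

$$y_1^+=2y_1+e_1,\qquad y_j^+=y_{j-1}y_j+e_j,\quad j=2,\dots,p,$$

has filter size at most 2. It is a cascade with $\psi_j=(1,y_1,\dots,y_j)$. With zero disturbances and $y(0)=(1,\dots,1)$, Pascal's rule gives $\log_2y_j(t)=\binom tj$. Thus, for $d=1$ and every $p$, neither the number of stages nor the exponent in (11) can be lowered.

### B. A Stable Model That Is Not Triangular

Consider the model with filter size 1 given by

$$y_1^+=y_2+e_1,\qquad y_2^+=y_3+y_1^2+\kappa+e_2,\qquad y_3^+=\rho y_1-y_2^2-\kappa+e_3.$$

Its Jacobian is $\mathcal J+2y_1E_{21}-2y_2E_{32}$, where $\mathcal J$ is constant and the $E_{ij}$ are matrix units. A nonzero subspace invariant under $E_{21}$ and $E_{32}$ contains the third basis vector. The matrix $\mathcal J$ maps the third basis vector to the second, and the second to the first. The Jacobians therefore have no nontrivial common invariant subspace, so no linear change of variables makes the model block triangular.

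Nevertheless, the variable $z=y_3+y_1^2+\kappa$ satisfies

$$y_2^+=z+e_2,\qquad z^+=\rho y_1+2e_1y_2+e_1^2+e_3.$$

The model is therefore a cascade with $\psi_1=(1,y_1,y_2,z)$ and $\psi_2=(1,y_1,y_2,y_3)$.

Let $e\sim\mathcal N(0,\sigma^2I)$ with $\rho^2+4\sigma^2<1$. The means of $z$, $y_1$ and $y_2$ are bounded, and $\zeta_t=\mathbb E\,z(t)^2$ satisfies

$$\zeta_{t+3}=\rho^2\zeta_t+4\sigma^2\zeta_{t+1}+O(1).$$

Hence $\zeta_t$ and $\mathbb E|y(t)|$ are bounded. The nonlinear lifting in Theorem 1 cannot be replaced by a linear one.

### C. Explosion of a Globally Stable Model

Consider the model with filter size 1 given by

$$y_1^+=y_2+e_1,\qquad y_2^+=y_4^2+\kappa+e_2,$$
$$y_3^+=-y_2^2-\kappa+e_3,\qquad y_4^+=y_3+y_1^2+\kappa+e_4.$$

Without disturbances, $y_3+y_1^2+\kappa$ vanishes after one step. Every trajectory then reaches the equilibrium $(\kappa,\kappa,-\kappa^2-\kappa,0)$ by the fourth step.

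With the constant disturbance $e=(\epsilon,0,0,0)$ and $\epsilon\ne0$, however,

$$y_2(t+3)=\big(2\epsilon y_2(t)+\epsilon^2\big)^2+\kappa,$$

which grows doubly exponentially when $y_2(0)$ is large. By Corollary 1.1, the model explodes almost surely under every nondegenerate Gaussian disturbance, even when started at its equilibrium.

## VI. CONCLUSIONS

A polynomial network model with any number of outputs, delays and layers either lifts to a finite cascade of linear systems or explodes almost surely under Gaussian disturbances. Almost every choice of CQNN weights falls in the second case, and global stability of the noise-free model does not prevent it. The one-step analysis of [3] can therefore be extended to long-run stability under such disturbances only if the weights are restricted to cascades. Efficient recognition of cascades, and least squares training within this class, remain open.
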